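\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newcommand{\hatIV}{\widehat{IV}_n}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}{\operatorname{av}}
\newcommand{\He}{\mathrm{He}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\assume}[2]{\begin{quote}{\bf #1}. #2\end{quote}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Confidence intervals for integrated variance under rough volatility
and infinite variation jumps: the optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An It\^o semimartingale is observed at $n$ evenly spaced times, and we ask how
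short a valid confidence interval for its integrated variance can be. We assume
known bounds on the drift, on the volatility and on the truncated $r$-th moment
of the jump measure, where $1<r<2$. We also assume that the volatility and the
jump measure can be forecast a time $u$ ahead with an error of order $u^\gamma$,
for a known $\gamma\le1/2$. With L\'evy jumps, $\gamma=1/2$ allows exogenous
volatility with no regularity at all, and also semimartingale volatility with
leverage. No stable-like form is imposed on the jumps.

We construct an interval around the threshold estimator that is valid on this
whole class. Its expected length adapts to the unknown regularity $H$ of the
volatility and to the unknown actual jump index $Y\le r$. Up to a logarithmic
factor it is at most $n^{-(2-r)(1/2+\omega)}$, where
\[
\omega=\sup_{k=1,2,\dots}\frac{\min\{2kH,\ \gamma,\ 1-Y/2\}-(1-r/2)}{4k-r}.
\]
If $Y<r$ and $\gamma>1-r/2$, this beats the minimax estimation rate by a power of
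$n$ for every $H>0$. We prove that the exponent cannot be improved at any member
of a family of fractional volatility models with L\'evy jumps. When $\gamma=1/2$
and $Y<1$, the upper and lower bounds agree up to constants, and requiring only
pointwise asymptotic coverage does not give a smaller order at all finite
activity models of regularity $H$.
\end{abstract}

\section{Introduction}

Measures of the diffusive risk of an asset rest on separating the Brownian part
of its price variation from the part due to jumps. The standard tool is the
truncated realized variance (TRV) of Mancini \cite{Man09}, which adds up the
squared returns lying below a threshold. When the jump activity index is below 1,
TRV estimates the integrated variance (IV) at the rate $n^{-1/2}$ and satisfies a
central limit theorem \cite{Jac08}. For more active jumps this rate can be
recovered if the small jumps resemble those of a stable process
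\cite{JT14,BFH22}. Without such a structure, Jacod and Rei\ss\ \cite{JR14} showed
that no estimator is uniformly more accurate than $(n\log n)^{-(2-r)/2}$ on a
bounded class of index $r>1$.

A worst case rate says little about the sample under study. Figueroa-L\'opez and
Mancini \cite{FM19} proposed to judge TRV by its mean square error conditional on
the realized paths of the volatility and of the jumps (cMSE), and to choose the
threshold that minimizes it. They evaluate this error by plugging in an estimate
of the volatility and the jumps that have been detected. Related iterative
thresholds are analyzed in \cite{BFH23}. The plug-in step treats undetected jumps
as absent. This leads to the question studied here: {\em how much variance can
the undetected jumps carry, given the data at hand?} Equivalently, how short can
a valid confidence interval for IV be at a given model?

We work with
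\begin{equation}\label{model}
dX_t=b_t\,dt+\sigma_t\,dW_t+dJ_t,\qquad IV=\int_0^1\sigma_t^2\,dt,
\end{equation}
where $W$ is a Brownian motion and $J$ is the jump part. The process is observed
with step $h=1/n$. An interval is called {\em honest} if it has the prescribed
coverage on a whole class of models, in which the jumps have index at most
$r\in(1,2)$ and are otherwise of arbitrary form.

Jumps much smaller than $\sqrt h$ cannot be seen one by one, but a large number
of them leaves a trace in the higher moments of the returns. Fluctuations of the
volatility leave a similar trace. This matters when the volatility is rough, as
the evidence in \cite{GJR18} suggests. We separate the two effects by regarding
two consecutive returns as one complex number and by averaging its thresholded
$4k$-th power. Up to controlled errors, jumps and volatility changes both
contribute to this statistic with a positive sign. It therefore bounds the jumps
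without any smoothness assumption on an exogenous volatility. If the volatility
happens to have regularity $H$, its contribution is only of order $h^{2kH}$. The
rougher the volatility, the larger the power that should be used.

The resulting interval is honest in finite samples, and its length has the
exponent displayed in the abstract (Theorem \ref{upper}). This exponent is
optimal at fractional volatility models (Theorem \ref{lower}). For instance,
suppose that the class allows semimartingale leverage ($\gamma=1/2$) and that the
true jumps have finite activity. Then the optimal length has the exact order
$n^{-3(2-r)/(8-2r)}$ for $H\ge1/4$. Below $H=1/4$ it passes through infinitely
many regimes, and in each of them it is smaller than the minimax rate by a power
of $n$. It never reaches $n^{-1/2}$. If the class places no restriction on how
the characteristics react to the price ($\gamma=0$), the polynomial gain
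disappears.

The closest earlier work we know is by Rei\ss\ \cite{Rei13}. For L\'evy processes
he tests the value of the volatility, with the same jump class under both
hypotheses, and he uses the fourth cumulant to test for jumps. Fourth moments
also appear in tests of sparsity with unknown variance \cite{CV19}, and
\cite{CDM21} quantifies when the small jumps of a sampled L\'evy process look
Gaussian. These papers have a constant variance. Our formulation of adaptation
for intervals, and its reduction to two indistinguishable models, follow
\cite{Low97,CL04}. We also use the moment matching method (see \cite{LNS99}) and
the martingale embedding of Bass \cite{Bas83}. Moments of a complex variable are
a classical measure of departure from rotation invariance \cite{Pic94}, and our
statistic with $k=1$ compares the realized quarticity with a bipower variation in
the sense of \cite{BNS04}.

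Section 2 gives the assumptions and defines the rate. Section 3 constructs the
interval, and Section 4 shows its optimality. Section 5 treats pointwise coverage
and unknown bounds. Section 6 concludes, and the proofs are in Section 7.

\section{HONEST CONFIDENCE INTERVALS}

Let $X$ be an It\^o semimartingale on a filtered space
$(\Omega,\cF,(\cF_t),P)$, with $X_0=0$. Its spot characteristics, relative to the
truncation function $x1_{\{|x|\le1\}}$, are the drift $b_t$, the variance
$c_t=\sigma_t^2$ and the jump measure $F_t(dx)$. We observe
$\Delta_iX=X_{ih}-X_{(i-1)h}$ for $i=1,\dots,n$, where $n\ge4$ is even and
$h=1/n$.

\medskip\noindent{\bf Notation.}
We write $\|F\|_p=\int(|x|^p\wedge1)\,|F|(dx)$, so that $\|F\|_0$ is the total
mass. We put
\[
\eta=h^{1-r/2},\qquad R=\log n .
\]
The $j$-th cumulant is denoted by $\kappa_j$, and $x^+=\max(x,0)$.

\subsection{The class on which coverage is required}

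Fix $r\in(1,2)$, $A>0$ and $\gamma\in[0,1/2]$.

\assume{A1}{For all $t$, we have $|b_t|\le A$, $c_t\le A$ and $\|F_t\|_r\le A$.}

\assume{A2}{For each $u\in(0,1]$ there are $\bar c_t\in[0,A]$ and L\'evy measures
$\bar F_t$ with $\|\bar F_t\|_r\le A$, progressively measurable for the delayed
filtration $(\cF_{(t-u)^+})$, such that
\[
D_t:=|c_t-\bar c_t|+\|F_t-\bar F_t\|_r\quad\text{satisfies}\quad
\Big(E\int_0^1D_t^2\,dt\Big)^{1/2}\le2Au^\gamma .
\]}

We denote by $\cP$ the class of all processes satisfying {\bf A1} and {\bf A2}.
Given $\alpha\in(0,1/2)$, an interval $I_n$ computed from the observations is
{\em honest} if $P(IV\in I_n)\ge1-\alpha$ for every $X\in\cP$.

Assumption {\bf A1} is, up to the value of $A$, the condition of \cite{JR14}.
Some bound on the small jumps is unavoidable, since otherwise the volatility has
no uniformly consistent estimator \cite[Remark 3.2]{NR09}.

Assumption {\bf A2} limits only the part of the characteristics that is not known
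in advance. Suppose for example that $J$ is a L\'evy process.
\begin{itemize}
\item If $\sigma$ is independent of $(W,J)$, its whole path can be included in
$\cF_0$. Then $D=0$, however irregular the path is.
\item If $c$ is an It\^o semimartingale with bounded characteristics and any
leverage, then $\bar c_t=c_{(t-u)^+}$ gives {\bf A2} with $\gamma=1/2$, for $A$
large enough.
\item A rough volatility with leverage, such that
$\|c_t-c_s\|_{L^2}\le2A|t-s|^H$ with $H<1/2$, is covered by $\gamma=H$.
\end{itemize}
For $\gamma=0$, {\bf A2} follows from {\bf A1} and is no restriction.

\subsection{The regularity of the model at hand}

The next assumption is used only to evaluate the length of the interval. The
statistician does not know $H$ or $Y$, nor whether the assumption holds.

\assume{A3}{For some $H>0$ and $Y\in[0,r]$, we have
$E\int_0^1\|F_t\|_Y\,dt<\infty$ and, for each integer $k\ge1$,
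\[
E\int_0^{1-u}|c_{t+u}-c_t|^{2k}\,dt=O\big(u^{\min(2kH,\,1/2)}\big),\qquad u\to0 .
\]}

The second condition holds for Lipschitz functions of a fractional Brownian
motion with Hurst index $H$. It holds with $H=1/2$ for a bounded It\^o
semimartingale with bounded characteristics, even one with jumps. We define
\begin{equation}\label{rate}
\tau=\min\Big(\gamma,1-\frac Y2\Big),\qquad
\omega=\sup_{k\ge1}\frac{\min(2kH,\tau)-(1-r/2)}{4k-r},\qquad
\ell_n=h^{(2-r)(\frac12+\omega)},
\end{equation}
where $k$ runs over the integers. If $\tau\le1-r/2$, then $\omega=0$ and
$\ell_n=\eta$. If $\tau>1-r/2$, then $\omega>0$ and the supremum is attained. In
both cases
\begin{equation}\label{notrootn}
(2-r)\Big(\frac12+\omega\Big)\le\frac{3(2-r)}{2(4-r)}<\frac12 .
\end{equation}

\section{A NEW METHOD}

The center of our interval is the TRV
\[
\hatIV=\sum_{i=1}^n(\Delta_iX)^2\,1_{\{|\Delta_iX|\le R\sqrt h\}} .
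\]
To bound its error we group the normalized returns $y_i=\Delta_iX/\sqrt h$ in
pairs:
\[
Z_j=y_{2j-1}+\ii\,y_{2j}\in\mathbb C,\qquad j=1,\dots,n/2 .
\]
Fix a smooth function $\chi:[0,\infty)\to[0,1]$, equal to 1 on $[0,1]$ and to 0
on $[2,\infty)$. For $k\ge1$ let
\begin{equation}\label{Tk}
f_k(z)=\chi\Big(\frac{|z|}R\Big)\Re(z^{4k})
+\Big(1-\chi\Big(\frac{|z|}R\Big)\Big)R^{4k},\qquad
T_k=\frac2n\sum_{j=1}^{n/2}f_k(Z_j).
\end{equation}

Two identities explain this choice. Let the coordinates of $Z$ be independent
centered normal variables with variances $v$ and $v'$. Then
\[
E[Z^{4k}]=(4k-1)!!\,(v-v')^{2k},
\]
which is nonnegative and vanishes to order $2k$ at $v=v'$. If $v=v'$ and a jump
$x$ is added to either return, then
\[
E[(Z+x)^{4k}]=E[(Z+\ii x)^{4k}]=x^{4k},
\]
whatever the unknown value of $v$. Lemma \ref{sign} in the Appendix shows that
the two contributions cannot cancel, up to a small remainder. So $T_k$ bounds the
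$4k$-th moment of the small jumps. Their $r$-th moment is bounded by {\bf A1},
and H\"older's inequality then bounds their variance.

Accordingly, put $\theta_k=(2-r)/(4k-r)$, $\rho_1=0$, and $\rho_k=\eta^{4k/r}$
for $k\ge2$. Define
\begin{equation}\label{Ln}
L_{n,0}=C_0\,\eta R^2,\qquad
L_{n,k}=C_k\Big[\eta^{1-\theta_k}\big(T_k^++h^\gamma+\rho_k\big)^{\theta_k}
+h^\gamma\Big],\qquad L_n=\inf_{k\ge0}L_{n,k}.
\end{equation}
The proof of the following theorem is in the Appendix.

\begin{thm}\label{upper}
There are constants $C_k$, depending only on $k,r,A,\alpha$ and $\chi$, with the
following properties.
\begin{enumerate}
\item[(i)] For every even $n\ge4$ and every $X\in\cP$,
\[
P\big(|\hatIV-IV|\le L_n\big)\ge1-\alpha .
\]
\item[(ii)] If $X\in\cP$ also satisfies {\bf A3}, then
$E[L_n]=O(\ell_n\log^2n)$. If moreover $1-r/2<\gamma<1-Y/2$, in particular if
$\gamma=1/2$ and $Y<1$, then $E[L_n]=O(\ell_n)$.
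\end{enumerate}
\end{thm}

\begin{rem}
The lower bound of \cite{JR14} is proved with L\'evy processes, so it applies to
$\cP$. Up to a logarithm it equals $\eta$. Since $\ell_n=\eta\,h^{(2-r)\omega}$,
the data certify a polynomially smaller error as soon as $Y<r$ and
$\gamma>1-r/2$, for every $H>0$. If $H\le(2-r)/4$, the term $k=1$ in (\ref{rate})
is not positive, and the whole gain comes from the higher powers.
\end{rem}

\section{OPTIMALITY}

We bound the length of any honest interval from below at each fixed model of the
following kind.

\assume{A4}{$X_t=\int_0^t\sqrt{g(B_s)}\,dW_s+J_t$, where $B,W,J$ are independent
and $B$ is a fractional Brownian motion with Hurst index $H\in(0,1)$. The
function $g$ is $C^1$, with $g'$ positive and bounded, $\inf g>0$ and $\sup g<A$.
The process $J$ is L\'evy with triplet $(b,0,F)$, where $|b|\le A$ and
$\|F\|_r<A$. Either $J$ is a nonzero symmetric $Y$-stable process, or
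$\|F\|_Y<\infty$ for some $Y\in[0,r]$ with $1-Y/2\ge\gamma$.}

Such a process belongs to $\cP$. The second option includes all finite activity
L\'evy jumps within the stated bounds, and also $J=0$. The next result says that
part of the integrated variance of $X$ can be replaced by jumps without changing
the data. Its proof, and those of its consequences, are in the Appendix.

\begin{prop}\label{couple}
Assume {\bf A4}. Let $\iota=0$ if $\tau=1/2$, and let $\iota>0$ be arbitrary
otherwise. For each $\beta>0$ there is $K_0>0$ such that, for all large $n$, the
process $X$ can be coupled with some $X'\in\cP$, with integrated variance $IV'$,
in such a way that
\[
P\big(\Delta_iX=\Delta_iX'\text{ for all }i\le n,\quad
IV-IV'\ge K_0\,\ell_nh^\iota\big)\ge1-\beta .
\]
If $\tau=1/2$, the characteristics of $X'$ are known at time 0, and its jump
measure is $F$ plus a finite measure.
\end{prop}

\begin{thm}\label{lower}
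Let $I_n$ be intervals such that
$\liminf_n\inf_{X\in\cP}P(IV\in I_n)\ge1-\alpha$. Then, at every process
satisfying {\bf A4} and for every $\iota>0$,
\[
\liminf_{n\to\infty}P\big(|I_n|\ge\ell_nh^\iota\big)\ge1-2\alpha .
\]
If $\tau=1/2$, then also $\liminf_nE|I_n|/\ell_n>0$.
\end{thm}

\begin{cor}\label{exact}
At every process satisfying {\bf A4}, we have $E[L_n]=\ell_n\,n^{o(1)}$, and no
honest interval has an expected length that is smaller by a power of $n$. If
$\gamma=1/2$ and $Y<1$, then $E[L_n]$ has the exact order $\ell_n$, and this is
optimal up to a constant factor.
\end{cor}

\begin{rem}
The quantity $h^{1/2+\omega}$ acts as a second threshold, lying below the
Brownian scale when $\omega>0$. Jumps of this size, with the largest intensity
allowed by {\bf A1}, carry a variance of order $\ell_n$. In Proposition
\ref{couple} such jumps are concealed by four sources: the fluctuations of the
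volatility, the sampling error, the jumps already present, and leverage. These
give the terms $2kH$, $1/2$, $1-Y/2$ and $\gamma$, respectively.
\end{rem}

\begin{rem}
Suppose that $\omega>0$. If $H\ge(2-r)/r$, the supremum in (\ref{rate}) is
attained at $k=1$. Otherwise it is attained at a positive integer adjacent to
$\tau/(2H)$. Thus the optimal power $4k$ tends to infinity as $H\to0$. Table
\ref{tab} gives some values.
\end{rem}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$H$ & $\ge0.25$ & $0.20$ & $0.15$ & $0.10$ & $0.05$\\
\midrule
optimal power $4k$ & 4 & 4 & 8 & 12 & 20\\
exponent of $h$ in $\ell_n$ & $3/10$ & $7/25$ & $7/26$ & $11/42$ & $19/74$\\
\bottomrule
\end{tabular}
\caption{The rate (\ref{rate}) for $r=3/2$, $\gamma=1/2$ and $Y\le1$. The minimax
estimation exponent is $1/4$.}\label{tab}
\end{table}

\begin{rem}
Comparison with \cite{FM19}. Consider any estimator, for instance TRV with a
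data-driven threshold, and let $\gamma=1/2$. Suppose that a statistic $\hat S$
exceeds its cMSE with probability at least $1-\alpha/2$ throughout $\cP$. By the
conditional Markov inequality, the estimator plus or minus
$(2\hat S/\alpha)^{1/2}$ is an honest interval. At the finite activity models in
{\bf A4}, Theorem \ref{lower} then forces $E[\hat S]$ to be at least of order
$\ell_n^2$. By (\ref{notrootn}) this is much larger than $h$, the order of the
efficient variance. So a plug-in value of cMSE of order $h$ may guide the choice
of the threshold, but it cannot be a valid error bound on $\cP$.
\end{rem}

\section{Extensions}

\subsection{Pointwise coverage}

Inference from high frequency data is usually justified for each fixed model,
with no claim of uniformity. One could hope to obtain shorter intervals in this
weaker sense, for example by testing for finite variation and then applying the
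usual central limit theorem. The next theorem, proved in the Appendix, excludes
this.

\begin{thm}\label{pointwise}
Let $\gamma=1/2$, $Y=0$ and $H\in(0,1)$. Suppose that
$\liminf_nP(IV\in I_n)\ge1-\alpha$ for each fixed $X\in\cP$. Then there is a
process in $\cP$, with finite activity jumps and satisfying {\bf A3}, at which
$|I_n|$ is not $o_P(\ell_n)$. In particular, $|I_n|$ is not $O_P(n^{-1/2})$ at
this process.
\end{thm}

\subsection{Unknown bounds}

Knowledge of $A$ can be traded for a logarithm. Restrict the infimum in
(\ref{Ln}) to $k\le k_0$, for a fixed $k_0\ge1$, and replace each $C_k$ by
$\log n$. For any $A$ and $\alpha$, eventually $\log n\ge\max_{k\le k_0}C_k$. By
Theorem \ref{upper}, the coverage then tends to 1 uniformly on $\cP$, whatever
$A$ is. If $H\ge1/(4k_0)$, the index used in the proof of Theorem \ref{upper}(ii)
is at most $k_0$, so the expected length under {\bf A3} is $O(\ell_n\log^3n)$.

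\section{Conclusions}

Under {\bf A1} and {\bf A2}, the error of the threshold estimator can be bounded
from the data through thresholded powers of pairs of returns. The bound adapts to
the regularity of the volatility and to the actual jump activity, and its
exponent is optimal at the models in {\bf A4}. If $Y<r$ and $\gamma>1-r/2$,
exogenous roughness reduces the gain over the minimax rate but never removes it.
Allowing leverage with $\gamma\le1-r/2$ removes it.

Outside the case $\gamma=1/2$, $Y<1$, we have matched the two bounds only up to a
factor $n^{o(1)}$. The constants $C_k$ come from Markov's inequality and are
conservative. We have not studied their calibration for practical sample sizes.

\section{Appendix: proofs}

\subsection{The upper bound}

In this subsection $C$ depends only on $r,A,\chi$ and on the order $k$ or $p$
under consideration, and the $O$ and $o$ terms in the two lemmas are uniform over
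$\cP$. It is enough to prove the lemmas for large $n$. Their error terms are at
least $Ch$, so smaller $n$ are covered by enlarging $C$. We often use that
$\eta R^p\to0$ for each $p$. We write $\av$ for the average over
$j=1,\dots,n/2$, and $w(z)=1+(|z|\wedge R)$.

Take $\bar c,\bar F$ from {\bf A2} with $u=2h$. Let $\nu_t$ and $\bar\nu_t$ be
the images of $hF_t$ and $h\bar F_t$ under $x\mapsto x/\sqrt h$. Then
\begin{equation}\label{scale}
\int(|x|\wedge h^{-1/2})^p\,\nu_t(dx)=h^{1-p/2}\|F_t\|_p ,
\end{equation}
and the same identity holds for $\bar\nu_t$ and for $|\nu_t-\bar\nu_t|$.

Rescale the $j$-th block $((2j-2)h,2jh]$ to the time interval $(0,2]$. Let
$Z(t)$, with $Z(0)=0$, follow the increments of $X/\sqrt h$ along the real axis
for $t\le1$ and along the imaginary axis for $t>1$. Thus $Z(2)=Z_j$. In the
current direction, $Z$ has the characteristics $(\sqrt h\,b,c,\nu)$, relative to
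truncation at $h^{-1/2}$. On this block $\bar c$ and $\bar\nu$ are
$\cF_{(2j-2)h}$-measurable. Given this $\sigma$-field, let $\bar Z$ be the
process with independent increments that moves in the same directions with the
characteristics $(0,\bar c,\bar\nu)$. We write $\bar E_jf$ for the conditional
expectation of $f(\bar Z(2))$.

\begin{lemma}\label{freeze}
Let $f:\mathbb C\to\mathbb R$ be smooth, with bounded derivatives of all orders.
Suppose that $f$ and its partial derivatives of orders 1 and 2 are bounded by
$Cw^p$. Then
\[
E\big|\av f(Z_j)-\av\bar E_jf\big|\le Ch^\gamma .
\]
\end{lemma}

\begin{proof}
By (\ref{scale}), $Z$ has a jump of modulus larger than 1 with probability at
most $2A\eta$. Without these jumps, $Z$ is a drift of size $O(\eta)$ plus a
martingale whose jumps and predictable quadratic variation are bounded. Such a
martingale has bounded moments of all orders. Hence
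\begin{equation}\label{mom}
\sup_{t\le2}E\big[w(Z(t))^{2p}\big]\le C(1+\eta R^{2p})\le C .
\end{equation}
The same bound holds conditionally for the increments of $\bar Z$. It follows
that the average of the martingale differences
$f(Z_j)-E[f(Z_j)\,|\,\cF_{(2j-2)h}]$ has $L^2$ norm at most $C\sqrt h$.

Let $\varphi(t,z)$ be the conditional expectation of $f(z+\bar Z(2)-\bar Z(t))$.
Since $w(z+z')\le w(z)w(z')$, the function $\varphi$ and its first two space
derivatives are bounded by $Cw(z)^p$. It is smooth in $z$ and absolutely
continuous in $t$, with $\partial_t\varphi=-\bar{\mathcal L}_t\varphi$. Here
$\mathcal L_t$ and $\bar{\mathcal L}_t$ are the generators given by the two sets
of characteristics. By It\^o's formula,
\[
E[f(Z_j)\,|\,\cF_{(2j-2)h}]-\bar E_jf
=E\Big[\int_0^2(\mathcal L_t-\bar{\mathcal L}_t)\varphi(t,Z(t))\,dt\ \Big|\
\cF_{(2j-2)h}\Big].
\]
The drift and diffusion parts of the integrand are bounded by
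$C(\sqrt h+D)\,w(Z(t))^p$. Since $1<r<2$, the function integrated against
$\nu-\bar\nu$ is bounded by $CR^p(|x|\wedge h^{-1/2})^r$. So the jump part is at
most $CR^p\eta D\le CD$. We average over $j$ and conclude by the Cauchy--Schwarz
inequality, (\ref{mom}) and {\bf A2}.
\end{proof}

On a given block, the two coordinates of $\bar Z(2)$ are conditionally
independent and infinitely divisible. Let $v,v'\le A$ be their Gaussian variances
and $\mu_1,\mu_2$ their L\'evy measures. Put $\mu=\mu_1+\mu_2$ and
\[
M_p=\int(|x|\wedge R)^p\,\mu(dx),\qquad
d=v-v'+\int_{|x|\le1}x^2\,(\mu_1-\mu_2)(dx).
\]
By (\ref{scale}), $M_r\le2A\eta$. Let $q_-(y)=y^2\chi(2|y|/R)$ and
$q_+(y)=y^2\chi(|y|/R)$, so that
\begin{equation}\label{sandwich}
\frac1n\sum_iq_-(y_i)\le\hatIV\le\frac1n\sum_iq_+(y_i).
\end{equation}
We also put $Q_\pm(y+\ii y')=q_\pm(y)+q_\pm(y')$.

\begin{lemma}\label{sign}
On each block,
\begin{gather}
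|\bar E_jQ_\pm-v-v'|\le C(M_2+h),\label{qbias}\\
C^{-1}(M_{4k}+d^{2k})-C(h+\rho_k)\le\bar E_jf_k\le
C(M_{4k}+d^{2k}+h+\rho_k).\label{twosided}
\end{gather}
\end{lemma}

\begin{proof}
All expectations are conditional on $\cF_{(2j-2)h}$. Put $p=4k$, and call a jump
large if its modulus exceeds 1. The number of large jumps is Poisson with mean
$\lambda=\mu(|x|>1)\le\min(2A\eta,M_2,M_p)$. Let $Z_0$ be $\bar Z(2)$ minus its
large jumps. It is independent of them.

The moments $E[Z_0^l]$ are given by the usual moment-cumulant formula, where
$\kappa_l$ is the $l$-th cumulant of the real part plus $\ii^l$ times that of the
imaginary part. Thus $\kappa_2=d$ and
\[
\kappa_l=\int_{|x|\le1}x^l\,(\mu_1+\ii^l\mu_2)(dx)\quad(l\ge3),\qquad
\kappa_p=m:=\int_{|x|\le1}x^p\,\mu(dx).
\]
Since $\int_{|x|\le h^{-1/2}}x^2\mu(dx)\le2A$, we also have
\begin{equation}\label{k1}
|\kappa_1|\le\int_{1<|x|\le h^{-1/2}}|x|\,\mu(dx)\le
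\min\big(2A\eta,\sqrt{2A\lambda}\big).
\end{equation}

The variable $Z_0$ has bounded moments of all orders. Moreover, for any fixed
$\delta>0$ and $N$,
\begin{equation}\label{tail}
P(|Z_0|>\delta R)=O(h^N).
\end{equation}
For the Gaussian part this is clear. The compensated sum $S$ of the small jumps
of one coordinate satisfies $E[e^{tS}]\le\exp(A\eta e^{|t|})$, and it suffices to
take $|t|=\log(1/\eta)$.

\medskip\noindent{\em No large jump.}
By (\ref{tail}), $E[f_k(Z_0)]=\Re E[Z_0^p]+O(h)$. We claim that for each
$\delta>0$ and all large $n$,
\begin{equation}\label{main}
\big|E[Z_0^p]-m-(p-1)!!\,d^{2k}\big|\le\delta(M_p+d^{2k})+C_\delta\rho_k .
\end{equation}
Put $\Lambda=m+d^{2k}+\eta^{p/r}$. For $3\le l<p$, H\"older's inequality between
the exponents $r$ and $p$, followed by Young's inequality, gives
\[
|\kappa_l|\le\delta\,m^{l/p}+C_\delta\,\eta^{l/r}.
\]
By (\ref{k1}) this also holds for $l=1$. In particular $|\kappa_l|$ and
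$|E[Z_0^l]|$ are at most $C\Lambda^{l/p}$ for all $l\le p$.

In the moment-cumulant formula for $E[Z_0^p]$, each term other than $m$ and
$(p-1)!!\,d^{2k}$ has a factor $\kappa_l$ with $l\notin\{2,p\}$. Such a term is
bounded by
\[
C\big(\delta\Lambda^{l/p}+C_\delta\eta^{l/r}\big)\Lambda^{1-l/p}
\le C\delta\Lambda+C'_\delta\,\eta^{p/r}.
\]
This proves (\ref{main}) for $k\ge2$. For $k=1$ the remaining terms are
$4\kappa_1\kappa_3+6\kappa_1^2d+\kappa_1^4$. Here $|\kappa_1|^2\le2AM_4$,
$|\kappa_3|^2\le2A\eta M_4$ and $M_4\le2A\eta R^4\to0$. So these terms are
$o(M_4+d^2)$, and (\ref{main}) holds with $\rho_1=0$.

\medskip\noindent{\em Exactly one large jump.}
The jump $x$ lies on one of the two axes, so $x^p=|x|^p$. If $|x|\le R/2$, then
(\ref{tail}), the binomial formula and Young's inequality give
\[
E[f_k(Z_0+x)]=\Re E[(Z_0+x)^p]+O(h)\ge\tfrac12|x|^p-C(\Lambda+h).
\]
If $|x|>R/2$ and $|Z_0|\le\delta R$, with $\delta$ small in terms of $k$, then
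$\Re(Z_0+x)^p\ge\frac12|x|^p$. The convex combination in (\ref{Tk}) is then at
least $\frac12(|x|\wedge R)^p$. Using (\ref{tail}) again, and $|f_k|\le Cw^p$ for
the upper bound, we obtain for all $|x|>1$
\[
\tfrac12(|x|\wedge R)^p-C(\Lambda+h)\le E[f_k(Z_0+x)]\le C(|x|\wedge R)^p .
\]

\medskip\noindent{\em At least two large jumps.}
This event has probability at most $\lambda^2$. Its contribution is
$O(\lambda^2R^p)=o(M_p)$.

\medskip
Adding the three contributions, with $\delta=1/8$ in (\ref{main}), we get
\[
e^\lambda\bar E_jf_k\ge m+d^{2k}+\tfrac12(M_p-m)-\tfrac18(M_p+d^{2k})
-C\lambda\Lambda-o(M_p)-C(h+\rho_k).
\]
Here $\lambda\Lambda\le2A\eta(m+d^{2k})+M_p\eta^{p/r}=o(M_p+d^{2k})$. This gives
the lower bound in (\ref{twosided}). The same three cases give the upper bound.

For (\ref{qbias}), we have
\[
E[Q_\pm(Z_0)]=v+v'+\int_{|x|\le1}x^2\mu(dx)+|\kappa_1|^2+O(h)=v+v'+O(M_2+h)
\]
by (\ref{k1}) and (\ref{tail}). The factor $e^{-\lambda}$ changes this by
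$O(M_2)$. One large jump contributes $O(M_2)$, because $0\le Q_\pm\le Cw^2$. Two
or more contribute $O(\lambda^2R^2)=O(M_2)$.
\end{proof}

\pf{Theorem \ref{upper}}
(i) We begin with $k=0$. Let $v_i=h^{-1}\int_{(i-1)h}^{ih}c_t\,dt$, and apply
It\^o's formula to $q_\pm$ along the $i$-th normalized increment. The function
$q_\pm''-2$ is bounded and vanishes on $[-R/2,R/2]$. At any given time, the
increment lies outside this interval with conditional probability at most
$C\eta$. This follows from the exponential inequality for the continuous
martingale part, Chebyshev's inequality for the small jumps, and the bound
$A\eta$ on the intensity of the large jumps. The drift term is $O(R\sqrt h)$, and
the jump term is $O(R^2\eta)$ by (\ref{scale}). Hence
$|E[q_\pm(y_i)-v_i\,|\,\cF_{(i-1)h}]|\le C\eta R^2$. The remaining martingale
average is $O(R^2\sqrt h)$ in $L^2$. By (\ref{sandwich}),
$E|\hatIV-IV|\le C\eta R^2$. So for a suitable $C_0$,
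\[
P(|\hatIV-IV|>L_{n,0})\le\alpha/2 .
\]

Now let $k\ge1$. By {\bf A2}, $E|\frac12\av(v+v')-IV|\le Ch^\gamma$. Lemma
\ref{freeze} applies to $Q_\pm$ and to $f_k$. Together with (\ref{sandwich}) and
Lemma \ref{sign}, it yields
\[
|\hatIV-IV|\le C\av M_2+\mathcal E_k,\qquad
\av M_{4k}\le C(T_k^++\rho_k)+\mathcal E_k,
\]
where $\mathcal E_k\ge0$ and $E[\mathcal E_k]\le Ch^\gamma$. Since
$2=(1-\theta_k)r+4k\theta_k$, H\"older's inequality gives
\[
\av M_2\le(2A\eta)^{1-\theta_k}(\av M_{4k})^{\theta_k}.
\]
By Markov's inequality, $\mathcal E_k\le2^{k+1}Ch^\gamma/\alpha$ outside an event
of probability at most $\alpha2^{-k-1}$. So for a suitable $C_k$,
\[
P(|\hatIV-IV|>L_{n,k})\le\alpha2^{-k-1}.
\]
Summing over $k\ge0$ proves (i).

(ii) The $O$ terms may now depend on $X$. If $\omega=0$, we use
$L_n\le L_{n,0}$. Suppose that $\omega>0$, so that $\gamma\ge\tau>1-r/2$. By
(\ref{scale}), {\bf A2} and {\bf A3},
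\[
E[\av M_{4k}]=O\big(R^{4k}h^{1-Y/2}+R^{4k}\eta h^\gamma\big).
\]
On the $j$-th block, $d$ is $v_{2j-1}-v_{2j}$ plus a bounded term. By the same
assumptions, the absolute value of this term has average expectation
$O(h^\gamma+h^{1-Y/2})$. Jensen's inequality and {\bf A3} then give
$E[\av d^{2k}]=O(h^{\min(2kH,\tau)})$. By Lemmas \ref{freeze} and \ref{sign},
\begin{equation}\label{ET}
E[T_k^+]=O\big(h^{\min(2kH,\tau)}+R^{4k}h^{1-Y/2}+\rho_k\big).
\end{equation}

We can choose a maximizer $k$ in (\ref{rate}) with $\rho_k\le h^{2kH}$. Indeed,
if $H\le(2-r)/r$, this inequality holds for every $k$. If $H>(2-r)/r$, then both
\[
\frac{2kH-(1-r/2)}{4k-r}=\frac H2+\frac{Hr-(2-r)}{2(4k-r)}
\qquad\text{and}\qquad\frac{\tau-(1-r/2)}{4k-r}
\]
decrease in $k$, so $k=1$ is the maximizer, and $\rho_1=0$.

For this $k$ we have $\eta^{1-\theta_k}h^{\theta_k\min(2kH,\tau)}=\ell_n$. Also
$h^\gamma\le\eta^{1-\theta_k}h^{\gamma\theta_k}\le\ell_n$. As $\theta_k<1$,
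Jensen's inequality and (\ref{ET}) give $E[L_{n,k}]=O(\ell_nR^{4k\theta_k})$, and
$4k\theta_k\le2$. If $\gamma<1-Y/2$, then $R^{4k}h^{1-Y/2}=O(h^\gamma)$, and no
logarithm appears.\qed

\subsection{The lower bounds}

We write $\mathcal H^2(y,y')=\int(\sqrt f-\sqrt{f'})^2$ for random variables
$y,y'$ with densities $f,f'$. The letter $G$ denotes a standard normal variable
independent of all the other variables in the same expression.

\begin{lemma}\label{hell}
Let $U$ be a number in a fixed compact subset of $(0,\infty)$, let
$\varsigma>0$, and let $M$ be an integer with $M\varsigma\ge2$. Let
$y=\sqrt Q\,G+S$, where $Q>0$ and
\[
E|Q-U|^j+E|S|^{2j}\le K_jh^{j\varsigma}\qquad\text{for all }j\ge1 .
\]
Let $y'$ be another variable of this form, with the same $U$. Then
\[
\mathcal H^2(y,y')\le K\Big(h^2+\max_{l\le2M}|\kappa_l(y)-\kappa_l(y')|^2\Big),
\]
where $K$ depends only on $\varsigma$, $M$, the $K_j$ and the compact set.
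\end{lemma}

\begin{proof}
By scaling we may take $U=1$. Let $\phi_{m,q}$ be the $N(m,q)$ density, let
$\phi=\phi_{0,1}$, and let $\He_l$ be the Hermite polynomials orthogonal for
$\phi$. We claim that
\begin{equation}\label{taylor}
\Big\|\phi_{m,q}-\phi\sum_{l<2M}\frac{E[\He_l(m+\sqrt q\,G)]}{l!}\,\He_l
\Big\|_{L^1}\le K\,(m^2+|q-1|)^M .
\end{equation}
The coefficients $E[\He_l(m+\sqrt qG)]/l!$ have the generating function
$\exp(mz+(q-1)z^2/2)$, and $\phi\He_l$ has the Fourier transform
$(\ii u)^le^{-u^2/2}$. Write $m=tm_0$ and $q=1+t^2q_0$, with $t\ge0$ and
$m_0^2+|q_0|=1$. The sum in (\ref{taylor}) is then the Taylor polynomial at 0 of
the $L^1$-valued map $t\mapsto\phi_{tm_0,1+t^2q_0}$. Each derivative of this map
is bounded on $[0,1/2]$, uniformly in $(m_0,q_0)$. This proves (\ref{taylor}) for
$t\le1/2$. For $t>1/2$, each term on its left side is $O(t^{2M})$.

We average (\ref{taylor}) over $(m,q)=(S,Q)$. The density of $y$ is then within
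$O(h^2)$ of $\phi\pi$ in $L^1$, where $\pi=\sum_{l<2M}E[\He_l(y)]\He_l/l!$. The
coefficients with $l\ge1$ are $O(h^{\varsigma/2})$. So for large $n$ we have
$\pi\ge1/2$ on $[-R,R]$, and the integral of $\phi|\pi|$ outside this interval is
$O(h^2)$. The same holds for $y'$, with a polynomial $\tilde\pi$. Since
$(\sqrt x-\sqrt{x'})^2\le|x-x'|$, the triangle inequality gives
\[
\mathcal H^2(y,y')\le Kh^2+3\int_{-R}^R\big(\sqrt\pi-\sqrt{\tilde\pi}\big)^2\phi
\le Kh^2+K\int(\pi-\tilde\pi)^2\phi .
\]
The coefficients of $\pi$ and $\tilde\pi$ are fixed polynomials in the first $2M$
cumulants, which are bounded. The lemma follows.
\end{proof}

\begin{lemma}\label{split}
There is a smooth function $\psi\ge0$, not identically zero and supported in
$(0,1)$, such that for every $n$ the fractional Brownian motion on $[0,1]$ can be
realized as
\[
B_t=B'_t+h^H\sum_{i=1}^n\zeta_i\psi_i(t),\qquad\psi_i(t)=\psi(t/h-i+1).
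\]
Here $B'$ is a continuous Gaussian process, and the $\zeta_i$ are independent
standard normal variables, independent of $B'$.
\end{lemma}

\begin{proof}
Start with any such bump $\psi$, and let $\varphi=\sum_ia_i\psi_i$. The supports
are disjoint and $|u|^{1+2H}\le h^{-1-2H}(1+h^4u^4)$. So Plancherel's identity
gives
\[
\int|u|^{1+2H}|\hat\varphi(u)|^2du\le Kh^{-2H}\sum_ia_i^2 .
\]
Let $\Gamma(\varphi)=\sum_lx_l\varphi(s_l)$ be a finite combination of point
evaluations, and put $e(u)=\sum_lx_l(e^{\ii us_l}-1)$. As $\varphi(0)=0$, we have
$\Gamma(\varphi)=(2\pi)^{-1}\int\hat\varphi\,e$. By the spectral representation
of $B$, $\operatorname{Var}\Gamma(B)$ is a constant multiple of
$\int|e(u)|^2|u|^{-1-2H}du$. The Cauchy--Schwarz inequality, with
$a_i=\Gamma(\psi_i)$, therefore gives
\[
h^{2H}\sum_i\Gamma(\psi_i)^2\le K\operatorname{Var}\Gamma(B).
\]
After multiplying $\psi$ by a small constant, this holds with $K=1$. Then
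$E[B_sB_t]-h^{2H}\sum_i\psi_i(s)\psi_i(t)$ is a covariance function, and we take
$B'$ with this covariance. Its increments have variance at most $|t-s|^{2H}$, so
it has a continuous version.
\end{proof}

\pf{Proposition \ref{couple}}
When $\iota>0$ it suffices to treat small values. By (\ref{notrootn}) we may thus
assume that $\iota\le1-r/2$ and $\ell_nh^\iota/\sqrt h\to\infty$. When $\iota=0$
we have $\tau=1/2$, and hence $\omega>0$. Put
\[
\varsigma=\min(H,1-r/2,\omega)\ \text{ if }\iota=0,\qquad
\varsigma=\min(H,1-r/2,\iota)\ \text{ if }\iota>0,
\]
and fix an integer $M\ge2/\varsigma$. For a small $\delta\in(0,1)$, to be chosen
last, let
\[
a=h^{\omega+\iota},\qquad\lambda=\delta\eta a^{-r},\qquad s=h^\iota .
\]
Then $\lambda a^2=\delta\ell_nh^{(2-r)\iota}\ge\delta\ell_nh^\iota$. The
constants below do not depend on $n$, on $\delta$ or on the sampling interval.

\medskip\noindent{\em Step 1: conditioning.}
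We use Lemma \ref{split}. Since $h^H\max_i|\zeta_i|\to0$ in probability, there is
$K_1$ such that $\Omega_n=\{\sup_t|B'_t|\le K_1\}$ has probability at least
$1-\beta/3$ for large $n$. Outside $\Omega_n$ we let $X'=X$. From now on we
condition on a path $B'$ in $\Omega_n$. All bounds are uniform in this path.

The variables $V_i=h^{-1}\int_{(i-1)h}^{ih}g(B_t)\,dt$ are now independent. Write
$V_i=U_i+h^H\xi_i$, where $U_i$ is the value of $V_i$ at $\zeta_i=0$. Then
$|\xi_i|\le K|\zeta_i|$. For $|\zeta_i|\le1$, the derivative of $\xi_i$ with
respect to $\zeta_i$ lies between two positive constants. So $\xi_i$ has bounded
moments, and its density is at least $x_0$ on $[-x_0,x_0]$, for some constant
$x_0>0$. The rest of the construction is carried out independently on each
sampling interval, and we drop the index $i$.

\medskip\noindent{\em Step 2: matching cumulants with the volatility.}
Let $N^+,N^-$ be independent Poisson variables with mean $\lambda$, and let
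$\Pi=a^2(N^+-N^-)$. The odd cumulants of $\Pi$ vanish. For $j=2k$, the definition
of $\omega$ and the inequality $4k-r\ge2k$ give
\begin{equation}\label{cumPi}
\kappa_j(\Pi)=2\delta\,h^{1-r/2+(\omega+\iota)(4k-r)}
\le2\delta\,h^{\min(jH,\tau)}s^j .
\end{equation}
We construct $\xi'$, independent of $N^\pm$, such that
\[
\kappa_j(\xi')=\kappa_j(\xi)-h^{-jH}\kappa_j(\Pi)\,1_{\{jH\le\tau\}},\qquad
1\le j\le M .
\]
By (\ref{cumPi}), this asks for changes of size $O(\delta)$ in the first $M$
moments of $\xi$. There is a polynomial of degree at most $M$ on $[-x_0,x_0]$
with integral zero and with these changes as its moments, since the Gram matrix
of the monomials is invertible. This polynomial is $O(\delta)$. For small
$\delta$, adding it to the density of $\xi$ on $[-x_0,x_0]$ gives a probability
density that is at most twice the original one. We let $\xi'$ have this density.
In particular $V'=U+h^H\xi'$ lies in $[\inf g,\sup g]$, and $E[V']=E[V]$.

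\medskip\noindent{\em Step 3: replacing variance by jumps.}
On the sampling interval under consideration, let $X'$ have the constant spot
variance
\[
\tilde V=V'-\min\big(a^2N^-,\tfrac12\inf g\big).
\]
Let its jump part be $J$ plus an independent compound Poisson process with rate
$\lambda/h$ and $N(0,a^2h)$ jump sizes, and let $N^+$ count the added jumps. The
added L\'evy measure is symmetric, and its $\|\cdot\|_r$ norm is at most
$(\lambda/h)(a\sqrt h)^r=\delta$. We reveal $\Omega_n$ and the whole variance
path at time 0. For small $\delta$, {\bf A1} holds, and {\bf A2} holds with
$D=0$.

Leaving $J$ aside, the normalized returns of $X$ and $X'$ have the laws of
$\sqrt V\,G$ and $\sqrt Q\,G$, where $Q=\tilde V+a^2N^+$. We have
\[
E[(a^2N^\pm)^j]\le K_j(\lambda a^2+a^2)^j=O(h^{j\varsigma})
\qquad\text{for all }j\ge1 .
\]
Hence $E|V-U|^j$ and $E|Q-U|^j$ are $O(h^{j\varsigma})$. Moreover $Q=V'+\Pi$
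outside an event whose probability is smaller than any power of $h$, so the first
$M$ cumulants of $Q$ and $V'+\Pi$ differ by $O(h)$. The odd cumulants of
$\sqrt Q\,G$ vanish, and $\kappa_{2j}(\sqrt Q\,G)=(2j-1)!!\,\kappa_j(Q)$.
Therefore, for $j\le M$,
\[
\kappa_{2j}(\sqrt Q\,G)-\kappa_{2j}(\sqrt V\,G)=e_j+O(h),\qquad
e_j=(2j-1)!!\,\kappa_j(\Pi)\,1_{\{jH>\tau\}} .
\]
By (\ref{cumPi}),
\begin{equation}\label{ej}
e_1=0,\qquad|e_j|\le K\delta h^\tau s^j .
\end{equation}

\medskip\noindent{\em Step 4: the remaining cumulants.}
There are three cases.

\smallskip\noindent{\em (a) $\tau=1/2$.}
Here $e_j=O(\delta\sqrt h)$, and we make no further change. Put $S=S'=0$.

\smallskip\noindent{\em (b) $\tau=1-Y/2<\gamma$.}
Here $J$ is stable. The L\'evy density of $\Delta_iJ/\sqrt h$ is a constant
multiple of $h^\tau|x|^{-1-Y}$. For $X'$, we add to this density the even
function
\[
h^\tau s^{-1/2}\,\pi(|x|/\sqrt s)\,1_{\{\sqrt s\le|x|\le2\sqrt s\}},
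\]
where $\pi$ is a polynomial chosen so that the $2j$-th moment of this function is
$-e_j$ for $1\le j\le M$. By (\ref{ej}), $\pi$ can be taken to be $O(\delta)$ on
$[1,2]$. The relative change of the density is $O(\delta s^{Y/2})=o(1)$. So the
density remains positive, and {\bf A1} still holds.

Let $S$ and $S'$ be the sums of the normalized jumps with modulus in
$[\sqrt s,2\sqrt s]$ of $J$ and of its modification. Their intensities are
$O(h^\tau s^{-Y/2})=O(1)$, because $\iota\le\tau$. So their $2j$-th moments are
$O(s^j)$. They are symmetric and satisfy
\begin{equation}\label{absorb}
\kappa_{2j}(S')-\kappa_{2j}(S)=-e_j,\qquad1\le j\le M .
\end{equation}

\smallskip\noindent{\em (c) $\tau=\gamma<1/2$.}
For $\vartheta\in\mathbb R^M$, consider the odd function
\[
\Psi(x)=x+\chi(|x|)\sum_{l=1}^M\vartheta_lx^{2l-1}.
\]
The Jacobian at 0 of $\vartheta\mapsto(E[\Psi(G)^{2j}])_{j\le M}$ has the entries
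$2j\,E[G^{2j-1}G^{2l-1}\chi(|G|)]$. Up to the factors $2j$ it is a Gram matrix,
so it is invertible. Moments and cumulants are related by a polynomial map with a
polynomial inverse. By (\ref{ej}) and the inverse function theorem, there is
$\vartheta=O(\delta h^\gamma)$ such that (\ref{absorb}) holds for
\[
S=\sqrt s\,\tilde W_1,\qquad S'=\sqrt s\,\Psi(\tilde W_1).
\]
Here $\tilde W$ is a further independent Brownian motion, run over the sampling
interval rescaled to $[0,1]$. By It\^o's formula, as in \cite{Bas83},
\[
\Psi(\tilde W_1)=\int_0^1\Phi_t\,d\tilde W_t,\qquad
\Phi_t=E[\Psi'(\tilde W_1)\,|\,\tilde W_t].
\]
In normalized units, we replace the continuous martingale part of $X'$ by
$\sqrt{\tilde V-s}\,dW_t+\sqrt s\,\Phi_t\,d\tilde W_t$. Leaving $J$ aside, the
two returns now have the laws of $\sqrt{V-s}\,G+S$ and $\sqrt{Q-s}\,G+S'$.

The new spot variance is $c'_t=\tilde V-s+s\Phi_t^2$, which is at most $A$ for
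large $n$. Its integral over the rescaled interval has mean $E[\tilde V]$, because
$e_1=0$. On each sampling interval, $\Phi$ is a bounded martingale that starts
from a constant and has a diffusion coefficient $O(|\vartheta|)$ in rescaled
time. In the original time scale this gives, for all $u>0$,
\[
\big\|c'_t-E[c'_t\,|\,\cF_{(t-u)^+}]\big\|_{L^2}
\le Ks|\vartheta|\min(1,u/h)^{1/2}\le Ks\,u^\gamma .
\]
As $s\to0$, {\bf A2} holds for large $n$.

\medskip\noindent{\em Step 5: the coupling.}
In every case $X'\in\cP$. Each of the two normalized returns is a variable of the
form in Lemma \ref{hell}, plus an independent term coming from $J$. This last
term has the same law in both models, so it cannot increase the Hellinger
distance. The cumulants up to order $2M$ differ by $O(\delta\sqrt h+h)$. Lemma
\ref{hell} gives $\mathcal H^2\le K(\delta^2h+h^2)$ for each return. Given $B'$,
the $n$ returns are independent in both models. The total variation distance
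between the two samples is therefore at most $K(\delta+\sqrt h)$. We fix $\delta$
so that this is below $\beta/3$ for large $n$.

Given $B'$, we couple the two samples maximally, and then draw the two processes
from their conditional laws. Each of $IV$ and $IV'$ is an average of $n$
independent bounded variables, so it has conditional variance $O(h)$. Their
conditional means differ by $\lambda a^2+O(h)$, and
$\lambda a^2/\sqrt h\to\infty$. By Chebyshev's inequality,
$IV-IV'\ge\frac12\delta\ell_nh^\iota$ with conditional probability tending to 1.
The proposition follows with $K_0=\delta/2$.\qed

\pf{Theorem \ref{lower}}
On the event in Proposition \ref{couple}, the intervals computed from $X$ and
from $X'$ coincide. With probability at least $1-2\alpha-\beta-o(1)$, this event
occurs and the common interval contains both $IV$ and $IV'$. Its length is then
at least $IV-IV'$. If $\tau<1/2$, we apply the proposition with $\iota/2$ in
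place of $\iota$. If $\tau=1/2$, we apply it with exponent 0. In both cases
$IV-IV'\ge\ell_nh^\iota$ on that event for large $n$, and letting $\beta\to0$
gives the first claim. When $\tau=1/2$, any fixed $\beta<1-2\alpha$ gives the
second.\qed

\pf{Corollary \ref{exact}}
A process in {\bf A4} satisfies {\bf A3} with the given $H$. Its jump index in
{\bf A3} can be taken to be $Y$ or, in the stable case, any number in $(Y,r]$.
The exponent $\omega$ is continuous in $Y$, and it is constant for $Y\le1$. The
claims now follow from Theorems \ref{upper} and \ref{lower}.\qed

\pf{Theorem \ref{pointwise}}
Suppose that $|I_n|=o_P(\ell_n)$ at every finite activity process in $\cP$
satisfying {\bf A3}. Fix $g$ as in {\bf A4}. Let $X^0$ consist of independent
pieces on the intervals $(2^{-l},2^{1-l}]$, $l\ge1$, each of the form in {\bf A4}
with $J=0$. The proof of Proposition \ref{couple}, case (a), applies without
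change to the $l$-th piece when $n\ge2^l$ is a power of 2. We take
$\beta=2^{-l}$, and call the resulting constant $K_{0,l}$.

Define $X^l$ from $X^{l-1}$ by replacing the $l$-th piece with its alternative
for a sample size $n_l$. The couplings of different pieces are taken independent.
Each $X^l$ belongs to $\cP$ and has finite activity. Its volatility differs from
that of $X^0$ only through finitely many constant stretches. The set of times $t$
such that $[t,t+u]$ contains an endpoint of a piece or of a stretch has measure
$O(u\log(1/u))$. Hence $X^l$ satisfies {\bf A3}. We can therefore choose
increasing powers of two $n_l$, one after the other, such that under $X^{l-1}$
\[
P\big(IV\in I_{n_l},\ |I_{n_l}|<K_{0,l}\,\ell_{n_l}\big)\ge1-\alpha-2^{-l}.
\]

Let $X^\infty$ have all its pieces replaced. It is well defined, since the pieces
are martingales with bounded variance per unit of time. Its characteristics are
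known at time 0 and satisfy {\bf A1}, so $X^\infty\in\cP$.

With probability at least $1-2^{1-l}$, the couplings of all pieces with index at
least $l$ succeed. The grids are nested, so $X^\infty$ and $X^{l-1}$ then have
the same observations at the sample size $n_l$. Moreover their integrated
variances differ by at least $K_{0,l}\,\ell_{n_l}$, because each successful
replacement lowers the integrated variance. Thus $I_{n_l}$ misses the integrated
variance of $X^\infty$ with probability at least $1-\alpha-3\cdot2^{-l}$. Since
$\alpha<1/2$, this contradicts the asymptotic coverage at $X^\infty$. The last
claim of the theorem follows from (\ref{notrootn}).\qed

\end{document}
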